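\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,total={6.6in,9.8in}]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{eg}{Example}
\newcommand{\C}{\mathrm{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\begin{document}

\title{Can the Trade-Off Between Fairness and Accuracy Be Measured from Data?\\ The Minimax Risk of Estimating Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dutta et al.\ trace the accuracy-fairness trade-off to a difference in \emph{separability}, the Chernoff information between a group's two classes, and propose measuring accuracy on ideal distributions. We ask how much of this picture can be recovered from a finite dataset. With $n$ examples per class, $k$ feature values and separability at most $c$, we show that the minimax error of estimating separability is $(c\log\log N+O(1))/(2\log N)$, where $N=n\log k/k$. Even for one binary feature, error $\epsilon$ thus takes $(1/\epsilon)^{(c+o(1))/(2\epsilon)}$ examples. For $d$ conditionally independent binary features, the same formula with $N=n\min\{n,\lceil\log d\rceil\}$ governs the exact Bayes error exponent once $d\geq\log^4n$. The error exponent that the unprivileged group gives up for fairness, and accuracy on the ideal distributions, admit no uniformly consistent estimator at all. Finally, one additional feature of known distribution restores a polynomial rate for separability if both of its KL divergences exceed $c$, and fails to do so if either is below $c$.
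\end{abstract}

\section{Introduction}

Dutta et al.~\cite{dutta} give an information-theoretic account of why fairness costs accuracy. Each group has a separability, namely the Chernoff information between its positive and negative classes. In terms of error exponents, a trade-off appears exactly when the separabilities differ, and it disappears on suitably constructed ideal distributions. Their account assumes that the distributions are known, and they leave estimation to future work. An auditor has only a dataset, which leads to our question:
\begin{center}
\textit{How much data does it take to tell which group is less separable, and what fairness costs it?}
\end{center}

One might expect little difficulty, at least for a binary feature. Chernoff information is then a continuous function of two probabilities, and it is within a factor of two of the Bhattacharyya distance, which is easy to estimate when bounded. We show that the required sample size nevertheless grows faster than exponentially in the precision, and we find the constant in its exponent.

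The paper makes four contributions.
\begin{itemize}[leftmargin=*]
\item \textit{The minimax risk of estimating separability:} We determine this risk, including its leading constant, uniformly over all alphabet sizes (Theorem~\ref{thm:main}). This yields the smallest gap at which the less separable group can be identified (Corollary~\ref{cor:sign}).
\item \textit{The same limit for exact error exponents:} For many independent features, we determine the minimax risk of estimating the exponent of the actual Bayes error (Theorem~\ref{thm:many}). The difficulty is therefore not caused by looseness of the Chernoff bound.
\item \textit{Quantities that no sample reveals:} At every sample size, a population with no trade-off can look the same as one in which fairness consumes the whole error exponent of the unprivileged group. Accuracy on the ideal distributions also cannot be estimated uniformly (Theorem~\ref{thm:never}).
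\item \textit{A threshold for active data collection:} We find how informative an additional feature must be to bring the sample complexity down to a polynomial (Theorem~\ref{thm:active}).
\end{itemize}

\textbf{Related Work:} The closest work is that of Nichani et al.~\cite{nichani}, who use the difference in separability as a measure of data fairness and give a neural estimator for it. They prove consistency when the density ratio is bounded and consistently estimated. Earlier estimators of Chernoff coefficients and R\'enyi divergences~\cite{moon,krishnamurthy} have polynomial rates for smooth densities bounded away from zero. For unrestricted discrete distributions, Han, Jiao and Weissman~\cite{hjw} show that KL divergence has infinite minimax risk. They also show that squared Hellinger distance has root mean squared risk of order $\sqrt{k/(n\log n)+1/n}$ when $n\gtrsim k/\log k$ and $\log n\lesssim\log k$. Chernoff information involves an optimization over the order of the divergence, and this produces a rate different from both. We know of no earlier minimax rate for it. Other works estimate accuracy-fairness frontiers defined by expected losses~\cite{fallah,soft}, or compute ideal distributions in parametric families~\cite{steering}.

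We borrow several tools. Our alphabet-size estimator uses the smoothed Good--Toulmin estimator of Orlitsky, Suresh and Wu~\cite{osw}. The lower bounds use priors with matching moments~\cite{lns,wuyang}. For many features we use polynomial methods from the study of populations of binomial parameters~\cite{tkv,vkvk}, and a tilting argument in the style of~\cite{sgb}.

\begin{rem}[Scope]
Our results are worst-case statements about error \emph{exponents}, in which the theory of~\cite{dutta} is formulated. Error probabilities on $k$ feature values can be estimated to additive error $O(\sqrt{k/n})$ from empirical frequencies.
\end{rem}

\section{Preliminaries}

\textbf{Setup:} We follow the notation of~\cite{dutta}. Given the label $Y=y\in\{0,1\}$, the feature $X$ has distribution $P_y$ in the group $Z=0$ and $Q_y$ in the group $Z=1$. The labels are equally likely. A dataset consists of $n$ independent examples from each of these distributions. Logarithms are natural, and $\lesssim$ hides absolute constants. For $u\in(0,1)$, let
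\[
H(u)=\sum_x P_0(x)^{1-u}P_1(x)^u,\qquad f(u)=-\log H(u),\qquad \C(P_0,P_1)=\sup_{0<u<1}f(u).
\]
The function $f$ is nonnegative and concave, and $\C=\C(P_0,P_1)$ is the separability. We write $\mathcal P(k,c)$ for the set of strictly positive pairs on $k$ letters with $\C\leq c$, where $c>0$ is fixed. The bound $c$ excludes pairs that are hard merely because their Bayes error is too small to observe. Throughout,
\[
\bar u=\min\{u,1-u\},\qquad \C_v=\max_{v\leq u\leq1-v}f(u),\qquad \ell(N)=\frac{\log\log N}{\log N}.
\]

\textbf{Background on the Trade-Off:} Let $T=\log(P_1/P_0)$. The false positive and false negative Chernoff exponents of the detector $T\geq\tau$ are
\[
E_{\mathrm{FP}}(\tau)=\sup_{u>0}\big(u\tau-\log\E_{P_0}e^{uT}\big),\qquad
E_{\mathrm{FN}}(\tau)=\sup_{u<0}\big(u\tau-\log\E_{P_1}e^{uT}\big).
\]
Both equal $\C(P_0,P_1)$ at $\tau=0$. Suppose that $\C(P_0,P_1)\leq\C(Q_0,Q_1)$. The fair detector of~\cite[Lemma~5]{dutta} leaves the group $Z=1$ alone and moves the threshold of the group $Z=0$ to a $\tau^*$ with $E_{\mathrm{FN}}(\tau^*)=\C(Q_0,Q_1)$. When $\tau^*$ exists, we call
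\[
\Pi=\C(P_0,P_1)-\min\{E_{\mathrm{FP}}(\tau^*),E_{\mathrm{FN}}(\tau^*)\}\in[0,c]
\]
the \emph{price of fairness}. When the separabilities differ, the \emph{ideal distributions} constructed in~\cite[Theorem~2]{dutta} satisfy
\begin{equation}\label{eq:ideal}
\widetilde P_1=P_1,\qquad \widetilde P_0\propto P_0^{1-w}P_1^w\ \text{ for some }w<0,\qquad \C(\widetilde P_0,\widetilde P_1)=\C(Q_0,Q_1).
\end{equation}

\textbf{Truncation and Stability:} The value $H(u)$ becomes sensitive to small changes in the distributions as $u$ approaches $0$ or $1$, but little is lost by ignoring such $u$. The next lemma quantifies both facts (proof in Appendix~\ref{app:stab}). Let $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

\begin{lem}\label{lem:stab}
The following hold for arbitrary pairs, with zero probabilities allowed.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $0<u\leq v\leq\frac12$, then $f(v)\geq\frac{1-v}{1-u}f(u)$ and $f(1-v)\geq\frac{1-v}{1-u}f(1-u)$. Hence $(1-v)\C\leq\C_v\leq\C$.
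\item If $H^\circ$ belongs to a second pair $(P_0^\circ,P_1^\circ)$, then for all $N\geq1$ and $u\in(0,1)$,
\[
|H(u)-H^\circ(u)|\leq N^{-\bar u}\big(8+Nh^2(P_0,P_0^\circ)+Nh^2(P_1,P_1^\circ)\big).
\]
\item The quantity $e^{-\C}$ is a uniformly continuous function of the pair.
\end{enumerate}
\end{lem}

\textbf{Goals:} The minimax risk of a quantity $\theta$ over a class is $\inf_{\widehat\theta}\sup\E|\widehat\theta-\theta|$, with the supremum taken over the class. We seek this risk for the separability, the Bayes error exponent and the price of fairness.

\section{Main Results}

\subsection{Estimating Separability: Fundamental Limits on Auditing a Dataset}\label{sec:main}

\begin{thm}[Minimax Risk of Separability]\label{thm:main}
Let $k\geq2$ and $N=n\log k/k\geq N_0(c)$. The minimax risk of $\C(P_0,P_1)$ over $\mathcal P(k,c)$ is
\[
\frac c2\cdot\frac{\log\log N}{\log N}+O\Big(\frac1{\log N}\Big),
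\]
where the implied constant depends only on $c$.
\end{thm}

Appendix~\ref{app:main} contains the proof. The risk is nonincreasing in $n$, so the number of examples per class that is necessary and sufficient for risk $\epsilon$ is
\[
n=\frac{k}{\log k}\Big(\frac1\epsilon\Big)^{(c+o(1))/(2\epsilon)}\qquad\text{as }\epsilon\to0,\text{ uniformly in }k.
\]

The idea of the upper bound is that the whole curve $H$ can be estimated at once, with error of order $N^{-\bar u}$ at $u$ (Lemma~\ref{lem:band}). On $[v,1-v]$ with $v=\ell(N)$, this error is $O(1/\log N)$. Truncation to that range lowers $\C$ by an amount between $0$ and $cv$, so we add $cv/2$ to the estimate.

For the lower bound, consider feature values that cover a fraction $1-e^{-c}$ of the negative class and that the data suggest never occur in the positive class. Suppose that the feature carries no other information. If these values really never occur, then $f(u)=c(1-u)$ and $\C=c$. If they occur with total probability near $1/N$, then $H(u)$ gains a term of about $N^{-u}$. This moves the maximizer to about $\ell(N)$ and lowers $\C$ by about $c\,\ell(N)$. The same comparison tells us when two groups can be ranked.

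\begin{coro}[Identifying the Less Separable Group]\label{cor:sign}
Let both groups lie in $\mathcal P(k,c)$, and suppose we are promised that $|\C(P_0,P_1)-\C(Q_0,Q_1)|\geq b\,\ell(N)$ for a fixed $b>0$. Let $N\to\infty$. If $b>c$, some rule names the less separable group with worst-case error probability $o(1)$. If $b<c$, every rule has worst-case error probability at least $\frac12-o(1)$.
\end{coro}

\begin{rem}[Continuous Features]
Lemma~\ref{lem:stab} holds with integrals in place of sums. Suppose that a family of densities has a density estimator with $\E h^2=O(n^{-\gamma})$ uniformly, for some $\gamma>0$. Plugging it in and truncating at $v=\ell(n^\gamma)$ gives risk $O(\ell(n))$ over pairs with $\C\leq c$. If the family also contains all proper mixtures of two densities with disjoint supports, then it contains the case $k=2$. The risk is then of order $\ell(n)$, however smooth the densities are.
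\end{rem}

\subsection{Many Features: The Same Limit for the Exact Error Exponent}\label{sec:many}

For a single feature, Chernoff information only bounds the Bayes error $P_e=\frac12\sum_x\min\{P_0(x),P_1(x)\}$. We now turn to a setting where it gives the true exponent. Let $\mathcal P_d(c)$ be the class in which $X$ consists of $d$ binary features that are independent given $Y$, each with its own unknown pair in $\mathcal P(2,c)$.

\begin{thm}[Minimax Risk of the Bayes Error Exponent]\label{thm:many}
Let $d\geq2$, $n\geq n_0(c)$ and $N=n\min\{n,\lceil\log d\rceil\}$. The minimax risk of $\frac1d\C(P_0,P_1)$ over $\mathcal P_d(c)$ is
\[
\frac c2\cdot\frac{\log\log N}{\log N}+O\Big(\frac1{\log N}\Big),
\]
where the implied constant depends only on $c$. If $d\geq\log^4n$, the same holds for $-\frac1d\log P_e$.
\end{thm}

The proof is in Appendix~\ref{app:many}. The dataset now contains $nd$ measurements per class, and one might hope that errors average out over the features. The gain from averaging is at most a factor of two. The risk is asymptotic to $\frac c2\ell(n)$ when $d$ is polynomial in $n$, and to $\frac c4\ell(n)$ for all $d\geq e^n$.

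\subsection{The Price of Fairness and Ideal Distributions: What No Sample Reveals}\label{sec:never}

Separability can at least be estimated slowly. This fails for the two quantities that describe the trade-off and its removal.

\begin{thm}[No Uniformly Consistent Estimator]\label{thm:never}
Fix $n\geq1$ and $\epsilon>0$. In each part below, there are two populations with strictly positive distributions and separabilities at most $c$ whose datasets are within total variation distance $\epsilon$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item (Price of fairness) The feature is binary. The first population has equal separabilities and $\Pi=0$. The second has $\Pi=\C(P_0,P_1)\geq c-\epsilon$.
\item (Accuracy on ideal data) Let $0<\Delta<c$. The feature takes three values, and both populations have the same separability gap, which is within $\epsilon$ of $\Delta$. Both have solutions of~\eqref{eq:ideal}. For any such solutions, the false positive rates of one fixed classifier on the two ideal distributions differ by at least $1-e^{-\Delta}-\epsilon$.
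\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:never}. By the first part, the minimax risk of $\Pi$ is exactly $c/2$ for every $n$, and it is attained by ignoring the data. The second part reflects the negative exponent $w$ in~\eqref{eq:ideal}. The construction moves the negative class toward the feature values that are rarest in the positive class, and a sample cannot rank values that it has never seen.

\subsection{Active Data Collection: When One More Feature Restores a Polynomial Rate}\label{sec:active}

In~\cite{dutta}, additional features serve to raise separability. They can also make it easier to measure. Let $X'$ be independent of $X$ given $Y$, with known class distributions $R_0,R_1$, as for a calibrated test. We assume that these are either strictly positive on a finite alphabet or Gaussian with a common nonsingular covariance. Write $W_y=P_y\times R_y$, and let
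\[
D_R=\min\{\mathrm D(R_0\|R_1),\mathrm D(R_1\|R_0)\}
\]
be the smaller of the two KL divergences.

\begin{thm}[Threshold for the Additional Feature]\label{thm:active}
Let $k\geq2$ and $N=n\log k/k\geq N_0(c,R)$. The minimax risk of $\C(W_0,W_1)$ over $(P_0,P_1)\in\mathcal P(k,c)$ is
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $\frac12(c-D_R)\,\ell(N)+O(1/\log N)$ if $D_R<c$;
\item $O(N^{-v})$ for some $v>0$ if $D_R>c$.
\end{enumerate}
The number $v$ and the implied constants depend only on $c$ and $R=(R_0,R_1)$.
\end{thm}

We prove this together with Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Near $u=0$, the curve $f$ of the old feature falls at a rate of at most about $c$, while that of the new feature rises at rate $\mathrm D(R_0\|R_1)$. The situation at $u=1$ is symmetric. If $D_R>c$, the maximizer is thus kept away from both endpoints.

\section{Numerical Example}

\begin{eg}
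Let $X$ indicate a warning flag on an application. In both groups, half of the negative class is flagged. The positive class is flagged with a small probability $x$ that depends on the group.
\end{eg}

The separability is $\log2+t\log t+(1-t)\log(1-t)$, where $t=\log(2-2x)/\log\frac{1-x}{x}$. This gives the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$x$ & $10^{-6}$ & $10^{-9}$ & $10^{-12}$ & $10^{-18}$ & $x\to0$\\
\midrule
Separability & $0.494$ & $0.547$ & $0.576$ & $0.608$ & $0.693$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Auditing the Dataset:} Suppose that one group has $x=10^{-9}$ and the other has $x=10^{-18}$. Their separabilities differ by about $11\%$. With $n=10^7$, exchanging the groups changes the law of the dataset by at most $2n\cdot10^{-9}=0.02$ in total variation. Any audit therefore names the wrong group with probability at least $0.49$ in one of the two cases.

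\textbf{Active Data Collection:} Now give everyone a test with $R_0=\mathcal N(0,1)$ and $R_1=\mathcal N(2,1)$, so that $D_R=2>\log2$. The maximizer moves to $u\approx0.33$, and the two separabilities become about $0.906$ and $0.907$. The gap that the data cannot resolve shrinks from about $0.06$ to about $0.001$.

\section{Discussion}

The quantities in the theory of~\cite{dutta} differ greatly in how well data can determine them. For fixed $v$, the truncated separability $\C_v$ can be estimated at a polynomial rate. Separability itself can be estimated only at the rate $\log\log N/\log N$. The price of fairness and accuracy on the ideal distributions cannot be estimated uniformly.

These limits all come from feature values that are common in one class and very rare in the other. An estimate of separability that claims more precision must rest on an assumption about such values, or on evidence from the data that they carry little mass. Otherwise, an auditor can estimate $\C_v$ and report the range $[\C_v,\C_v/(1-v)]$. Theorem~\ref{thm:main} shows that, with $v=\ell(N)$, the width of this range is asymptotically the best possible in the worst case.

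We have not determined the best polynomial rate in Theorem~\ref{thm:active}, or the rate when $D_R=c$. Also, Theorem~\ref{thm:never} concerns the explicit construction~\eqref{eq:ideal}. Ideal distributions are not unique, and other choices may be easier to learn.

\appendix

\section{Tools for Estimating Chernoff Information}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

\begin{proof}
(i) Let $\lambda=\frac{1-v}{1-u}$. Then $P_0^{1-v}P_1^v=(P_0^{1-u}P_1^u)^\lambda P_1^{1-\lambda}$, so H\"older's inequality gives $H(v)\leq H(u)^\lambda$. Exchanging the labels gives the second inequality.

(ii) For $p,q,p',q'\geq0$, put $\alpha=(\sqrt p-\sqrt{p'})^2$, $\beta=(\sqrt q-\sqrt{q'})^2$ and $\Sigma=p+q+p'+q'$. We claim that
\begin{equation}\label{eq:point}
N^{\bar u}\,\big|(p')^{1-u}(q')^u-p^{1-u}q^u\big|\leq2\Sigma+N\alpha+N\beta .
\end{equation}
By symmetry, let $u\leq\frac12$. Subadditivity of $s\mapsto s^{2u}$ gives $|(q')^u-q^u|\leq\beta^u$, so
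\[
N^u(p')^{1-u}|(q')^u-q^u|\leq(p')^{1-u}(N\beta)^u\leq\Sigma+N\beta.
\]
The mean value theorem for $s\mapsto s^{2-2u}$ gives $|(p')^{1-u}-p^{1-u}|\leq2\Sigma^{1/2-u}\sqrt\alpha$, so
\[
N^uq^u|(p')^{1-u}-p^{1-u}|\leq2\sqrt{N\alpha\Sigma}\leq\Sigma+N\alpha.
\]
This proves~\eqref{eq:point}. Summing over the letters proves (ii).

(iii) Suppose that the two squared Hellinger distances sum to at most $\epsilon\leq1$. By (ii) with $N=1/\epsilon$, and then (i),
\[
e^{-\C(P_0^\circ,P_1^\circ)}\leq e^{-\C_v}+9\epsilon^v\leq e^{-(1-v)\C}+9\epsilon^v\leq e^{-\C}+v+9\epsilon^v.
\]
The same holds with the pairs exchanged. Now choose $v$ small, and then $\epsilon$ small.
\end{proof}

\subsection{Estimating All Orders at Once}

For a function of $u$ on an interval, let $\|\cdot\|$ be its supremum norm plus its total variation. This norm is submultiplicative. We first correct the bias of $y^u$ as an estimator of a power of a Poisson mean.

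\begin{lem}\label{lem:power}
For each $L\geq1$ there are functions $g_u(y)=y^u+r_u(y)$ of $y\in\{0,1,\dots\}$, continuous in $u\in(0,1)$, such that $\|u\mapsto r_u(y)\|\lesssim Le^L$ for all $y$, and
\[
|\E g_u(\sY)-\mu^u|\leq2L^{-u}\qquad\text{whenever }\sY\sim\Poi(\mu).
\]
\end{lem}

\begin{proof}
Let $\gamma_u=u/\Gamma(1-u)$, which is smooth on $[0,1]$. For $\mu\geq0$, we have $\mu^u=\gamma_u\int_0^\infty(1-e^{-t\mu})t^{-1-u}dt$. Define $g_u(y)=\gamma_u\int_0^\infty(1-\varphi_t(y))t^{-1-u}dt$, where
\[
\varphi_t(y)=\begin{cases}(1-t)^y,&t\leq1,\\[2pt] (1-t)^y\int_0^{L/t}e^{-s}\frac{s^y}{y!}\,ds,&1<t\leq L,\\[2pt] \mathbf 1\{y=0\},&t>L.\end{cases}
\]
The middle case is the smoothing of~\cite{osw}. For $t\leq1$, we have $\E\varphi_t(\sY)=e^{-t\mu}$. For $1<t\leq L$, the series of the Bessel function $J_0$ gives
\[
\E\varphi_t(\sY)=e^{-\mu}\int_0^{L/t}e^{-s}J_0\big(2\sqrt{(t-1)\mu s}\big)\,ds.
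\]
With upper limit $\infty$, this expression would equal $e^{-t\mu}$. Since $|J_0|\leq1$, the bias is at most $e^{-L/t}$. For $t>L$, the bias is at most $1$. Therefore
\[
|\E g_u(\sY)-\mu^u|\leq\gamma_u\Big(\Gamma(u)+\frac1u\Big)L^{-u}=\frac{\Gamma(1+u)+1}{\Gamma(1-u)}L^{-u}\leq2L^{-u}.
\]

Next, $r_u(y)=\gamma_u\int_0^\infty(e^{-ty}-\varphi_t(y))t^{-1-u}dt$. Since $t^{-1-u}$ is monotone in $u$,
\[
\|u\mapsto r_u(y)\|\lesssim\int_0^\infty|e^{-ty}-\varphi_t(y)|\max\{t^{-1},t^{-2}\}\,dt.
\]
On $(0,1]$, the integrand is at most $\frac y2e^{-t(y-1)}$, whose integral there is at most $1$. On $(1,L]$, we have $|\varphi_t(y)|\leq e^L$, because $(ts)^y/y!\leq e^L$ for $s\leq L/t$. On $(L,\infty)$, the integrand is at most $e^{-t}$. Adding the three parts proves the claim.
\end{proof}

\begin{lem}\label{lem:band}
Let $k\geq2$ and $N=n\log k/k\geq4$. There is an estimator $\widehat H$ such that, for every pair on $k$ letters,
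\[
\E\sup_{0<u<1}N^{\bar u}\,|\widehat H(u)-H(u)|\lesssim1.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: Poisson counts.} Write $p_i=P_0(i)$ and $q_i=P_1(i)$. Set aside $\lceil\sqrt k\rceil\leq n/2$ examples per class, and let $S$ be the set of letters seen among them. Then
\begin{equation}\label{eq:pilot}
|S|\leq4\sqrt k,\qquad \E\sum_{i\notin S}(p_i^2+q_i^2)\leq\sum_i\big(p_i^2e^{-\sqrt kp_i}+q_i^2e^{-\sqrt kq_i}\big)\leq\frac2{\sqrt k}.
\end{equation}
From the remaining examples of each class, use an independent $\Poi(n/4)$ number. We run out of examples with probability at most $8/n$. In that event we output $\widehat H=1$, which contributes at most $8\sqrt N/n\lesssim1$. After renaming $n/4$ as $n$, it suffices to treat $N\geq1$ and independent counts $\sX_i\sim\Poi(np_i)$ and $\sY_i\sim\Poi(nq_i)$ that are independent of $S$.

Take $L=1+\frac1{16}\log k$ in Lemma~\ref{lem:power}, and set
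\[
\widehat H(u)=\frac1n\sum_{i\in S}\sX_i^{1-u}\sY_i^u+\frac1n\sum_{i\notin S}g_{1-u}(\sX_i)\,g_u(\sY_i).
\]
By symmetry, we consider only $u\in(0,\frac12]$.

\textbf{Step 2: Letters in $S$.} Put $\kappa=N/n=\log k/k$, $\hat p_i=\sX_i/n$, $\hat q_i=\sY_i/n$, and
\[
U_i=p_i+q_i+\kappa+N(\sqrt{\hat p_i}-\sqrt{p_i})^2+N(\sqrt{\hat q_i}-\sqrt{q_i})^2.
\]
If $\sX\sim\Poi(\lambda)$, then $\E(\sqrt\sX-\sqrt\lambda)^4\leq\min\{\E(\sX-\lambda)^2,\lambda^{-2}\E(\sX-\lambda)^4\}\leq4$. Hence $\E U_i^2\lesssim p_i^2+q_i^2+\kappa^2$. Also $\hat p_i+\hat q_i\leq2U_i$, so~\eqref{eq:point} gives
\begin{equation}\label{eq:plug}
\sup_uN^u|\hat p_i^{1-u}\hat q_i^u-p_i^{1-u}q_i^u|\lesssim U_i.
\end{equation}
The letters in $S$ thus contribute at most a constant times $\E\sum_{i\in S}U_i\lesssim1+\kappa\sqrt k\lesssim1$.

\textbf{Step 3: Bias of the other letters.} Let $\zeta_i(u)=N^u\big(\frac1ng_{1-u}(\sX_i)g_u(\sY_i)-p_i^{1-u}q_i^u\big)$ and $\rho=k/(nL)\leq16/N$. We have $\sum_ip_i^{1-u}\leq k^u$ and $\sum_iq_i^u\leq k^{1-u}$. By independence and Lemma~\ref{lem:power},
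\[
\sum_i|\E\zeta_i(u)|\leq N^u\big(2\rho^u+2\rho^{1-u}+4\rho\big)\lesssim1.
\]

\textbf{Step 4: Fluctuation of the other letters.} Expand
\[
\zeta_i(u)=N^u(\hat p_i^{1-u}\hat q_i^u-p_i^{1-u}q_i^u)+\frac{N^u\sX_i^{1-u}}{n}r_u(\sY_i)+\frac{N^u\sY_i^u}{n}r_{1-u}(\sX_i)+\frac{N^u}{n}r_{1-u}(\sX_i)r_u(\sY_i).
\]
The first term is a difference of two exponential functions of $u$. It has at most two intervals of monotonicity, so its norm is $\lesssim U_i$ by~\eqref{eq:plug}. The three fractions are monotone in $u$, and are at most $\kappa+\hat p_i$, $\sqrt{\kappa\hat q_i}$ and $\kappa$, respectively. Thus $\|\zeta_i\|\lesssim L^2e^{2L}U_i$. Let $V^2=\sum_{i\notin S}\|\zeta_i\|^2$. By~\eqref{eq:pilot} and $k\kappa^2\lesssim k^{-1/2}$, we get $\E V\lesssim L^2e^{2L}k^{-1/4}$.

Let $\varepsilon_i$ be independent random signs. Symmetrization, conditionally on $S$, gives
\[
\E\sup_u\Big|\sum_{i\notin S}(\zeta_i(u)-\E\zeta_i(u))\Big|\leq2\,\E\sup_u\Big|\sum_{i\notin S}\varepsilon_i\zeta_i(u)\Big|.
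\]
Condition on $S$ and the counts. The functions $\zeta_i$, $i\notin S$, are continuous, and their total variations sum to at most $\sqrt kV$. We can therefore cut $(0,\frac12]$ into $k$ intervals, on each of which the variations sum to at most $V$. Choose one point in each interval. The sub-Gaussian maximal inequality at these points bounds the conditional expectation of the last supremum by $V(1+\sqrt{2\log2k})$. The fluctuation is thus $\lesssim L^2e^{2L}k^{-1/4}\sqrt{\log2k}\lesssim1$, since $e^{2L}=e^2k^{1/8}$.
\end{proof}

\subsection{Tools for the Lower Bounds}\label{app:lower}

We use the standard two-prior argument. Suppose that $\theta\geq t_0$ under one prior on the class, that $\theta\leq t_1<t_0$ under another, and that the two laws of the data are within total variation $\epsilon$. Then the minimax risk is at least
\begin{equation}\label{eq:two}
\tfrac12(t_0-t_1)(1-\epsilon).
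\end{equation}
To see this, integrate $(t_0-\widehat\theta)_++(\widehat\theta-t_1)_+\geq t_0-t_1$ against the minimum of the two laws. To obtain the sharp constant, we need moment-matched priors that are each close to a point mass.

\begin{lem}\label{lem:priors}
Let $K\geq1$ be an integer, $0<\eta<1$, $\delta=\eta/(30K)$ and $B=K^2\delta$. There are probability measures $\nu_0,\nu_1$ on $[0,B]$ with the same first $K$ moments such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\nu_0(\{0\})\geq1-4\eta$ and $\nu_1(\{\eta\delta\})\geq1-4\eta$.
\item $\int\mu^u\,d\nu_0(\mu)\leq4\eta\delta^u$ for $0<u\leq1$.
\item For $0\leq\omega\leq B$, the mixtures of $\Poi(\mu+\omega)$ over $\mu\sim\nu_0$ and over $\mu\sim\nu_1$ are within total variation $\eta e^{-K}$. The same holds for $\mathrm{Bin}(n,(\mu+\omega)/n)$ with $n\geq K$, and these two mixtures are equal if $n=K$.
\end{enumerate}
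\end{lem}

\begin{proof}
For a polynomial $\phi$ of degree at most $2K$ on $[0,B]$, the Markov brothers' inequality~\cite{dl} states that $\max|\phi'|\leq\frac{2(2K)^2}{B}\max|\phi|$. Hence $|\phi(\eta\delta)-\phi(0)|\leq8\eta\max|\phi|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ of norm at most $8\eta$ with $\int\phi\,d\sigma=\phi(\eta\delta)-\phi(0)$ for all such $\phi$. Its total mass is zero, so its positive and negative parts $\sigma_\pm$ have mass at most $4\eta$.

Define the polynomial $\Phi$ of degree $K-1$ by $\Phi(B\sin^2\theta)=\big(\frac{\sin K\theta}{K\sin\theta}\big)^2$. Then $\Phi(0)=1$ and $0\leq\Phi(\mu)\leq\min\{1,\delta/\mu\}$ on $[0,B]$. Writing $[x]$ for the unit mass at $x$, the measures $\Phi\cdot([0]+\sigma_+)$ and $\Phi\cdot([\eta\delta]+\sigma_-)$ agree on polynomials of degree at most $K$. In particular they have the same mass, which is at least $1$. Normalize them to obtain $\nu_0$ and $\nu_1$. Part (a) follows, and (b) follows from $\mu^u\Phi(\mu)\leq\delta^u$.

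For (c), put $\lambda=\mu+\omega\in[0,2B]$, whose first $K$ moments also match. The probability of the value $y$ is $\sum_{j\geq y}a_j\binom jy(-1)^{j-y}\lambda^j$. Here $a_j=1/j!$ in the Poisson case, and $a_j=\binom njn^{-j}\leq1/j!$ in the binomial case. The total variation is therefore at most
\[
\sum_{j>K}a_j(4B)^j\leq\sum_{j>K}(4eB/K)^j\leq\sum_{j>K}(\eta/e)^j\leq\eta e^{-K}.
\]
In the binomial case with $n=K$, we have $a_j=0$ for all $j>K$.
\end{proof}

\begin{lem}\label{lem:drop}
Fix $c>D\geq0$ and $0<\gamma\leq1$. Suppose that $N$ is large and that
\[
H(u)\geq e^{-2/N}\big(e^{-c(1-u)}+\gamma\,(N\log^5N)^{-u}\big)\qquad\text{for all }u\in(0,1).
\]
Then $\sup_u(f(u)+Du)\leq c-(c-D)\ell(N)+O(1/\log N)$.
\end{lem}

\begin{proof}
For $u\geq\ell(N)$, drop the second term in the hypothesis. Otherwise write $u=\ell(N)-y/\log N$ with $y>0$, so that $N^{-u}=e^y/\log N$. For large $N$, we have $(\log N)^{-5u}\geq\frac12$, and hence $H(u)\geq e^{-2/N}e^{-c(1-u)}(1+\frac\gamma2N^{-u})$. Since $\log(1+x)\geq x/2$ on $[0,1]$,
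\[
f(u)+Du\leq\frac2N+c-(c-D)\ell(N)+\frac{cy-\gamma e^y/4}{\log N}.
\]
The last numerator is bounded above, uniformly in $y$.
\end{proof}

\section{Appendix to Sections~\ref{sec:main} and~\ref{sec:active}}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:active}]
Theorem~\ref{thm:main} is the case $R_0=R_1$ of Theorem~\ref{thm:active}, so we prove the latter. Let $f_R$ be the function $f$ of the pair $R$. It is nonnegative, concave and smooth on $[0,1]$, and it vanishes at both endpoints. Moreover, $f_R'(0)=\mathrm D(R_0\|R_1)$ and $f_R'(1)=-\mathrm D(R_1\|R_0)$. The target is $\theta=\sup_uF(u)$, where $F=f+f_R$. Let $\theta_v$ be the maximum of $F$ on $[v,1-v]$.

\textbf{Upper bound.} With $\widehat H$ from Lemma~\ref{lem:band}, define
\[
\widehat\theta_v=\max_{v\leq u\leq1-v}\Big(f_R(u)-\log\max\{\widehat H(u),e^{-c}\}\Big).
\]
Since $H\geq e^{-c}$, we have
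\begin{equation}\label{eq:trunc}
\E|\widehat\theta_v-\theta_v|\lesssim e^cN^{-v}.
\end{equation}
For $u<v$, Lemma~\ref{lem:stab}(i) and the concavity of $f_R$ give
\[
F(u)-F(v)\leq(v-u)\Big(\frac c{1-v}-f_R'(v)\Big)\leq(v-u)\big(c-D_R+O(v)\big).
\]
The same final bound holds for $F(1-u)-F(1-v)$. If $D_R>c$, then $\theta=\theta_v$ for a small fixed $v$, and~\eqref{eq:trunc} proves part 2. If $D_R<c$, then $0\leq\theta-\theta_v\leq(c-D_R)v+O(v^2)$. Take $v=\ell(N)$, so that $N^{-v}=1/\log N$. The estimator $\widehat\theta_v+\frac12(c-D_R)v$ then has the risk claimed in part 1.

\textbf{Lower bound.} Let $D_R<c$. After exchanging the labels if necessary, $D_R=\mathrm D(R_0\|R_1)$, so $0\leq f_R(u)\leq D_Ru$. Apply Lemma~\ref{lem:priors} with $K=\lceil\log k\rceil$ and $\eta=1/\log^2N$. Put
\[
m=k-1,\qquad a=e^{-c+1/N},\qquad \omega=\delta\eta^{\log N},\qquad \beta=\frac{m\delta}{2n}\in\Big[\frac{\eta}{300N},\frac{\eta}{60N}\Big].
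\]
Under prior $j\in\{0,1\}$, draw $\mu_1,\dots,\mu_m$ independently from $\nu_j$. Let $x_i=(\mu_i+\omega)/(2n)$ and $s=\sum_ix_i$, and set
\[
P_0=\Big(a,\frac{1-a}m,\dots,\frac{1-a}m\Big),\qquad P_1=\frac{(1,x_1,\dots,x_m)}{1+s}.
\]
These distributions are strictly positive, and
\[
H(u)=(1+s)^{-u}\big(a^{1-u}+G(u)\big),\qquad G(u)=(1-a)^{1-u}\beta^u\cdot\frac1m\sum_i\Big(\frac{\mu_i+\omega}\delta\Big)^u.
\]
The measures $\nu_0$ and $\nu_1$ have the same mean, which is at most $4\eta\delta$. Under either prior, $\E s\leq5\eta\beta\leq\eta/N$, so $s\leq1/N$ with probability at least $1-\eta$. On this event $H\geq e^{-1/N}a=e^{-c}$, and the pair lies in $\mathcal P(k,c)$.

\emph{Prior $0$.} Let $u_1=1/\log N$. Lemma~\ref{lem:priors}(b) and $(\omega/\delta)^{u_1}=\eta$ give $\E G(u_1)\leq5\eta$. Thus $G(u_1)\leq1/\log N$ with probability at least $1-5/\log N$, and then
\[
\theta\geq f(u_1)\geq-\log\big(a^{1-u_1}+1/\log N\big)\geq c-O(1/\log N).
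\]

\emph{Prior $1$.} By Lemma~\ref{lem:priors}(a) and Markov's inequality, with probability at least $1-8\eta$ at least half of the $\mu_i$ equal $\eta\delta$. Then $G(u)\geq\frac{1-a}2(\eta\beta)^u$ for all $u$, and $\eta\beta\geq1/(N\log^5N)$ for large $N$. If also $s\leq1/N$, Lemma~\ref{lem:drop} with $\gamma=(1-e^{-c})/4$ gives
\[
\theta\leq c-(c-D_R)\ell(N)+O(1/\log N).
\]

\emph{The data.} The distribution $P_0$ is the same under both priors. For $P_1$, consider independent Poisson counts with means $2n(1,x_1,\dots,x_m)$. By Lemma~\ref{lem:priors}(c), their laws under the two priors are within $m\eta e^{-K}\leq\eta$. Their total is at least $n$, except with probability at most $2/n$. In that case, listing the counted letters in random order and keeping the first $n$ produces a sample from $P_1$. The two laws of the data are therefore within $\eta+4/n$.

Finally, condition each prior on the events described for it. The conditioned priors are supported on $\mathcal P(k,c)$, and the laws of the data are within $O(1/\log N)$. Now~\eqref{eq:two} gives the lower bound.
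\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
Take $R_0=R_1$ and $v=\ell(N)$ above. Truncation lowers each separability by an amount in $[0,cv]$. If $b>c$, the two truncated values are thus correctly ordered and at least $(b-c)v$ apart. By~\eqref{eq:trunc} and Markov's inequality, their estimates are wrongly ordered with probability $O(1/\log\log N)$.

If $b<c$, draw one group from the conditioned prior $0$ and the other, independently, from the conditioned prior $1$. The promise holds for large $N$. Exchanging the groups reverses the answer and changes the law of the data by $O(1/\log N)$.
\end{proof}

\section{Appendix to Section~\ref{sec:many}}\label{app:many}

We need a bound on the Bernstein coefficients of Chebyshev polynomials. A bound of this form is due to Vinayak et al.~\cite{vkvk}, and we include a short proof.

\begin{lem}\label{lem:cos}
For integers $0\leq a\leq n$, there is a function $b_a$ with $|b_a|\leq(n+1)e^{a^2/n}$ such that $\E b_a(\sX)=\cos a\theta$ whenever $\sX\sim\mathrm{Bin}(n,\sin^2\frac\theta2)$.
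\end{lem}

\begin{proof}
The function $\cos a\theta$ is a polynomial of degree $a$ in $p=\sin^2\frac\theta2$, so an unbiased $b_a$ exists, and $|b_a(0)|=|b_a(n)|=1$. Put $z=p/(1-p)=-w^2$. Then $\cos\theta=\frac12(\xi+\xi^{-1})$ with $\xi=\frac{1+w}{1-w}$, which gives the polynomial identity
\[
\sum_j\binom njb_a(j)z^j=\tfrac12\big((1+w)^{n+a}(1-w)^{n-a}+(1-w)^{n+a}(1+w)^{n-a}\big).
\]
On $|z|=r$, we can write $|1\pm w|^2=(1+r)(1\pm s)$ with $|s|\leq1$. The function $(1+s)^{(n+a)/2}(1-s)^{(n-a)/2}$ is largest at $s=a/n$, where it is at most $e^{a^2/n}$. Cauchy's estimate gives $\binom nj|b_a(j)|r^j\leq(1+r)^ne^{a^2/n}$. For $0<j<n$, take $r=j/(n-j)$ and use $\binom njr^j(1+r)^{-n}\geq1/(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $K=\min\{n,\lceil\log d\rceil\}$, so that $N=nK\in[n,n^2]$. Let $H_j$ and $f_j$ belong to feature $j$. Then $f=\sum_jf_j$ and $0\leq f_j\leq c$.

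\textbf{Upper bound.} Suppose that an estimator $\widehat f$ satisfies, for some large $M$,
\begin{equation}\label{eq:manyband}
\E\sup_uM^{\bar u}\,|\widehat f(u)-f(u)/d|=O(1).
\end{equation}
Maximize it over $[v,1-v]$ with $v=\ell(M)$, and add $cv/2$. By Lemma~\ref{lem:stab}(i), the risk is at most $\frac c2\ell(M)+O(1/\log M)$.

\emph{Case 1: $d<n^{20}$.} Compute $\widehat H_j$ from the empirical distributions of feature $j$, each of which has $\E h^2\leq1/n$. Let $\widehat f$ be the average of $-\log\max\{\widehat H_j,e^{-c}\}$. Lemma~\ref{lem:stab}(ii) gives~\eqref{eq:manyband} with $M=n$. This suffices, because $N=O(n\log n)$ implies $\ell(n)-\ell(N)=O(1/\log N)$.

\emph{Case 2: $d\geq n^{20}$.} Let $\psi_u(\theta,\phi)\in[0,c]$ be the value of $-\log\max\{H(u),e^{-c}\}$ for the pair $\Bern(\sin^2\frac\theta2)$, $\Bern(\sin^2\frac\phi2)$. It is even and $2\pi$-periodic in each variable. By Lemma~\ref{lem:stab}(ii),
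\[
|\psi_u(\theta+s,\phi+t)-\psi_u(\theta,\phi)|\leq e^cN^{-\bar u}(8+Ns^2+Nt^2).
\]
Let $m=\lfloor\sqrt N/4\rfloor$. The Jackson kernel~\cite{dl} is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $m$ and has second moment $\lesssim m^{-2}$. Convolving with it in each variable gives, uniformly in $u,\theta,\phi$,
\[
\psi_u(\theta,\phi)=\sum_{a,a'=0}^m\alpha_{aa'}(u)\cos a\theta\cos a'\phi+O(N^{-\bar u}),\qquad|\alpha_{aa'}(u)|\leq4c.
\]
Let $\sX_j$ and $\sY_j$ count the ones of feature $j$ in the two classes, and set
\[
\widehat f(u)=\sum_{a,a'=0}^m\alpha_{aa'}(u)\cdot\frac1d\sum_{j=1}^db_a(\sX_j)\,b_{a'}(\sY_j).
\]
By Lemma~\ref{lem:cos}, the bias is $O(N^{-\bar u})$. The inner averages have independent terms and do not depend on $u$. Since $2m^2/n\leq K/8\leq\frac14\log d$,
\[
\E\sup_u|\widehat f(u)-\E\widehat f(u)|\leq4c(m+1)^2(n+1)^2e^{2m^2/n}d^{-1/2}\leq4c(n+1)^4d^{-1/4}=O(1/n).
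\]
As $N^{\bar u}\leq n$, this proves~\eqref{eq:manyband} with $M=N$.

\textbf{Lower bound.} Apply Lemma~\ref{lem:priors} with this $K$ and $\eta=1/\log^2N$. Let $\omega=\delta\eta^{\log N}$ and $a=e^{-c}$. Under prior $i\in\{0,1\}$, draw the $\mu_j$ independently from $\nu_i$. Give feature $j$ the pair $\Bern(1-a)$, $\Bern(x_j)$, where $x_j=(\mu_j+\omega)/n$. For large $n$, we have $0<x_j\leq\eta\leq1-a$, so
\[
H_j(u)=a^{1-u}(1-x_j)^u+(1-a)^{1-u}x_j^u\geq a.
\]
Both priors are thus supported on $\mathcal P_d(c)$. By Lemma~\ref{lem:priors}(c), the laws of the data are equal if $K=n$, and are within $d\eta e^{-K}\leq\eta$ otherwise.

Call a feature typical if $\mu_j=0$ under prior $0$, or if $\mu_j=\eta\delta$ under prior $1$. With probability at least $1-4/\log N$, all but a fraction $1/\log N$ of the features are typical. Then $\C/d$ is within $c/\log N$ of the separability of a typical feature. Under prior $0$, that separability is at least $c-O(1/\log N)$, because $H_j(u_1)\leq a^{1-u_1}+\eta$ at $u_1=1/\log N$. Under prior $1$, a typical feature has $1/(N\log^5N)\leq x_j\leq1/N$. Lemma~\ref{lem:drop} bounds its separability by $c-c\,\ell(N)+O(1/\log N)$. Conditioning on these events and applying~\eqref{eq:two} proves the lower bound.

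\textbf{The exact exponent.} It remains to show that, uniformly over $\mathcal P_d(c)$ and for $d>16$,
\begin{equation}\label{eq:exact}
-\tfrac1d\log P_e=\tfrac1d\C+O(d^{-1/4}).
\end{equation}
The error term is $O(1/\log N)$ when $d\geq\log^4n$. One direction is the bound $2P_e\leq e^{-\C}$. For the other, let $v=d^{-1/4}$ and let $u$ maximize $f$ on $[v,1-v]$. Write $\E_u$ for expectation under the product distribution $P_0^{1-u}P_1^u/H(u)$, and let $\chi(t)=\max\{ut,(u-1)t\}$. Then $2P_e=H(u)\,\E_ue^{-\chi(T)}$. Since $\chi$ is $1$-Lipschitz, Jensen's inequality gives
\[
-\log(2P_e)\leq\C+\chi(\E_uT)+\sqrt{\mathrm{Var}_uT}.
\]
We have $\E_uT=-f'(u)$, which vanishes if $v<u<1-v$. If $u=v$, concavity gives $0\leq-f'(v)\leq f(v)/(1-v)\leq2cd$, so $\chi(\E_uT)\leq2cdv$. The case $u=1-v$ is symmetric. Finally, for $p,q>0$,
\[
p^{1-u}q^u\log^2(q/p)\leq\max\{p,q\}\,\sup_{t\geq0}t^2e^{-vt}\leq(p+q)/v^2.
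\]
Each feature therefore contributes at most $2e^c/v^2$ to $\mathrm{Var}_uT$. This proves~\eqref{eq:exact}.
\end{proof}

\section{Appendix to Section~\ref{sec:never}}\label{app:never}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
\textbf{Part 1.} Let $b=1-e^{-c}$ and $P_1=Q_1=\Bern(b)$. For $0<x<b$, write $\C(x)$ for the separability of $\Bern(x)$ and $\Bern(b)$. This pair has $H(u)>(1-x)^{1-u}e^{-cu}\geq e^{-c}$, and the minimum of $H$ is attained, so $\C(x)<c$. By Lemma~\ref{lem:stab}(iii), $\C(x)\to c$ as $x\to0$. Let $I(t)=\mathrm D(\Bern(t)\|\Bern(b))$, which decreases strictly from $c$ to $0$ on $[0,b]$.

Choose $x\leq\epsilon/n$ with $\C(x)\geq c-\epsilon$. Then choose $x'<x$ with $\C(x')>\max\{I(x),\C(x)\}$. Both populations have $P_0=\Bern(x)$. The first has $Q_0=\Bern(x)$, and hence $\Pi=0$. The second has $Q_0=\Bern(x')$. The datasets are within $nx\leq\epsilon$.

Write a threshold as $\tau=(1-t)T(0)+tT(1)$, where $T(1)>T(0)$. The Cram\'er transform of a Bernoulli variable gives $E_{\mathrm{FN}}(\tau)=I(t)$ for $0\leq t\leq b$. The exponent is infinite for $t<0$ and zero for $t>b$. In the second population, $I(x)<\C(Q_0,Q_1)<I(0)$, so $\tau^*$ exists and corresponds to some $t\in(0,x)$. Hence $\tau^*<\E_{P_0}T$, and Jensen's inequality gives $E_{\mathrm{FP}}(\tau^*)=0$. Thus $\Pi=\C(x)\geq c-\epsilon$.

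\textbf{Part 2.} Fix any strictly positive pair $(Q_0,Q_1)$ on three letters with separability $c$. Let $a=e^{-(c-\Delta)}$ and $b=(1-a)/2$. For large $M$, set
\[
P_0=(a,b,b),\qquad P_1=\big(1-e^{-M}-e^{-M^2},\ e^{-M},\ e^{-M^2}\big).
\]
For any distribution $P$, the pair $P$, $(1,0,0)$ has $e^{-\C}=P(1)$. By Lemma~\ref{lem:stab}(iii),
\begin{equation}\label{eq:limit}
e^{-\C(P,P_1)}=P(1)+o(1)\qquad\text{as }M\to\infty,\text{ uniformly in }P.
\end{equation}
In particular, $\C(P_0,P_1)\to c-\Delta$. For fixed large $M$, let $w$ decrease from $0$ to $-\infty$. Then $\widetilde P_0$ moves from $P_0$ to the point mass on the third letter, and $\C(\widetilde P_0,P_1)$ moves continuously from $\C(P_0,P_1)<c$ to $M^2>c$. So~\eqref{eq:ideal} has a solution.

For any solution,~\eqref{eq:limit} gives $\widetilde P_0(1)\to e^{-c}$. Moreover,
\[
\frac{\widetilde P_0(2)}{\widetilde P_0(1)}=\frac ba\,e^{|w|(M+O(1))},\qquad\frac{\widetilde P_0(3)}{\widetilde P_0(1)}=\frac ba\,e^{|w|(M^2+O(1))}.
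\]
The second ratio is bounded, so $|w|=O(M^{-2})$ and the first ratio tends to $b/a$. Therefore
\[
\widetilde P_0\to\big(e^{-\Delta}a,\ e^{-\Delta}b,\ e^{-\Delta}b+1-e^{-\Delta}\big).
\]
For the second population, exchange the last two entries of $P_1$. This preserves the separabilities, changes the law of the dataset by at most $ne^{-M}$, and exchanges the last two entries of the limit of $\widetilde P_0$. The classifier that accepts only the third letter has ideal false positive rate $\widetilde P_0(3)$. The difference between its two rates tends to $1-e^{-\Delta}$, so a large enough $M$ completes the proof.
\end{proof}

\end{document}
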